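\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\etab}{\boldsymbol{\eta}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Xref}{\mathbf{X_{ref}}}
\newcommand{\Mb}{\boldsymbol{\mathcal{M}}}
\newcommand{\Phiu}[1]{\bm{\Phi}^{\ub}_{\Fb,#1}}
\newcommand{\Phis}[1]{\bm{\Phi}^{\etab}_{\Fb,#1}}
\newcommand{\Phie}[1]{\bm{\Phi}^{\eb}_{\Fb,#1}}

\title{A direct proof of the internal model parametrization of reference tracking controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

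\begin{document}
\maketitle

\begin{abstract}
A neural network controller can be trained without losing reference tracking if the search is confined to policies that track. Kirsch, Massai and Ferrari-Trecate described all such policies for nonlinear discrete-time systems with additive disturbances, a measured state and an exact model. If the base system has an $\ell_p$ tracking error under $\ell_p$ inputs and disturbances, they are precisely the Internal Model Control (IMC) policies whose free causal operator turns $\ell_p$ disturbances into $\ell_p$ inputs for every allowed reference. The existing proof that no policy is missed compares two closed loops, and its last step relies on the invertibility of the disturbance-to-state map.

In this note, we prove the same theorem by substitution. Every causal policy solves the IMC equation built from its own disturbance-to-input map, and that equation has only one solution. The argument uses nothing beyond the definitions of the operators in the statement. It needs neither a comparison of closed loops nor an inversion lemma.
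\end{abstract}

\section{Introduction}

Controller design becomes easier when the policies that meet a closed-loop requirement can be described by a free parameter. A cost can then be optimized over the parameter while the requirement holds at every iterate. Such a description involves two claims: each parameter gives an acceptable policy, and each acceptable policy comes from some parameter. The second claim, completeness, is the main subject of this note.

For linear systems, the classical descriptions are the Youla parametrization \cite{youla} and Internal Model Control (IMC) \cite{garcia}. Nonlinear versions go back to Desoer and Liu \cite{desoer}, whose controller formula contains an operator inverse, and to Economou, Morari and Palsson \cite{economou}. The observation that an exact internal model opens the feedback loop belongs to the IMC literature. A recent overview is given in \cite{tutorial}.

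A related line of work trades state feedback for disturbance feedback. Over a finite horizon, the equivalence is shown in \cite{goulart} for affine policies. Kircher and Zhang \cite[Thm.~2]{kircher} treat nonlinear systems with purifiable outputs, building each kind of policy from the other one time step at a time.

Nonlinear system level synthesis works with closed-loop maps instead. Ho \cite[Prop.~III.1, Thm.~III.3]{ho} proves that the identity plus a strictly causal operator is invertible, and deduces that the closed-loop maps determine the controller. Galimberti, Furieri and Ferrari-Trecate \cite{galimberti} extend this approach to output feedback. Ho's inversion lemma, with its time recursion, also underlies the completeness proof for the dual parametrization of plants by Meroi et al.\ \cite[Thm.~1]{meroi}.

The Performance Boosting framework \cite{furieri} uses IMC to describe all stability-preserving state-feedback policies. Kirsch, Massai and Ferrari-Trecate \cite[Thm.~1]{kirsch} carry this description over to reference tracking. Both papers show, by induction on time, that a given policy and its IMC counterpart have the same closed-loop maps, and conclude that the two policies are equal. This conclusion requires a further fact, such as Ho's uniqueness theorem.

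\subsection*{Contributions}
We give a simpler proof of the main theorem of \cite{kirsch}, in its original setting: a strictly causal system with additive disturbances, state feedback, an exact model, and a base system that tracks under $\ell_p$ inputs and disturbances. Instead of starting from a disturbance and solving two closed loops, we start from an arbitrary state sequence and check that the output of the given policy satisfies the IMC equation. The equality of the two policies follows at once.

The theorem is that of \cite{kirsch}, and our proof of its first statement is the usual IMC cancellation. Our contribution is the proof of completeness. Its closest antecedent is \cite[Prop.~1]{galimberti}, where disturbances are read off the loop equations to show that a closed-loop map is invertible. We read off the disturbance in the same way, but insert it directly into the IMC equation. We know of no earlier proof of the theorem along these lines, although for so elementary an argument we cannot exclude one. The separate result of \cite{kirsch} on model mismatch is not considered here.

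\subsection*{Notation}
We write $\ell^n$ for the space of sequences $\xb=(x_0,x_1,\ldots)$ in $\mathbb{R}^n$, and $x_{t:0}$ for the entries up to time $t$. For a fixed $p\in[1,\infty]$, the subspace $\ell_p^n$, or simply $\ell_p$, consists of the sequences with finite $p$-norm. An operator between sequence spaces is \emph{causal} if its output at time $t$ depends only on its inputs up to time $t$, and \emph{strictly causal} if that output depends only on earlier inputs. No continuity is assumed. The reference, called $\mathbf{x_{ref}}$ in \cite{kirsch}, is denoted by $\rb$.

\section{Problem formulation}\label{sec:problem}

The base system consists of a plant with state $x_t\in\mathbb{R}^n$ and a tracking controller with state $v_t$. Their joint state $\eta_t=(x_t,v_t)\in\mathbb{R}^q$ obeys
\begin{equation}\label{eq:time}
\eta_t=f_t(\eta_{t-1:0},u_{t-1:0},r_{t-1:0})+w_t,\quad t=0,1,\ldots,
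\end{equation}
with input $u_t\in\mathbb{R}^m$, reference $r_t\in\mathbb{R}^n$ and disturbance $w_t=(w_{x,t},w_{v,t})\in\mathbb{R}^q$. We set $f_0=0$, so that $w_0$ is the initial state. Collecting the maps $f_t$ into a strictly causal operator $\Fb$ gives
\begin{equation}\label{eq:plant}
\etab=\Fb(\etab,\ub,\rb)+\wb .
\end{equation}
The tracking error is $\eb=\xb-\rb$.

Tracking is required for references in a set $\Xref\subseteq\ell^n$, which may contain unbounded signals, and for disturbances in a set $\Wb\subseteq\ell_p^q$. Both sets are arbitrary. In particular, $\Wb$ can be all of $\ell_p^q$, or the subspace where $\wb_v=\mathbf{0}$, which is the noise model of \cite{kirsch}.

\begin{assumption}\label{ass:base}
For all $\rb\in\Xref$, $\wb\in\Wb$ and $\ub\in\ell_p$, the state generated by \eqref{eq:time} satisfies $\eb\in\ell_p$.
\end{assumption}

A \emph{policy} is a causal operator $\Cb:\ell^q\times\ell^n\to\ell^m$, applied as
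\begin{equation}\label{eq:policy}
\ub=\Cb(\etab,\rb).
\end{equation}
Given any $(\wb,\rb)\in\ell^q\times\ell^n$, equations \eqref{eq:plant}--\eqref{eq:policy} prescribe $\eta_0,u_0,\eta_1,u_1,\ldots$ in this order. They therefore have exactly one solution, which depends causally on $(\wb,\rb)$. Its state, input and error are denoted by $\Phis{\Cb}(\wb,\rb)$, $\Phiu{\Cb}(\wb,\rb)$ and $\Phie{\Cb}(\wb,\rb)$. As in \cite{kirsch}, these closed-loop maps are defined for every $\wb\in\ell^q$.

\begin{definition}\label{def:track}
A policy $\Cb$ \emph{achieves reference tracking} if $\Phiu{\Cb}(\wb,\rb)$ and $\Phie{\Cb}(\wb,\rb)$ lie in $\ell_p$ whenever $\wb\in\Wb$ and $\rb\in\Xref$.
\end{definition}

\begin{definition}\label{def:adm}
A causal operator $\Mb:\ell^q\times\ell^n\to\ell^m$ is \emph{admissible} if $\Mb(\wb,\rb)\in\ell_p$ whenever $\wb\in\Wb$ and $\rb\in\Xref$.
\end{definition}

The problem is to describe the policies that achieve reference tracking in terms of admissible operators.

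\section{Main results}

For a causal operator $\Mb:\ell^q\times\ell^n\to\ell^m$, the \emph{IMC equation} is
\begin{equation}\label{eq:imc}
\ub=\Mb\big(\etab-\Fb(\etab,\ub,\rb),\,\rb\big).
\end{equation}
Since $\Fb$ is strictly causal, the right-hand side at time $t$ involves only $\eta_{t:0}$, $r_{t:0}$ and $u_{t-1:0}$. Given any $(\etab,\rb)\in\ell^q\times\ell^n$, equation \eqref{eq:imc} thus prescribes $u_0,u_1,\ldots$ in this order. It has exactly one solution, which depends causally on $(\etab,\rb)$. We denote this solution by $\Kb(\etab,\rb)$ and call $\Kb$ the \emph{IMC policy} of $\Mb$. The following is Theorem~1 of \cite{kirsch}, with each hypothesis placed where it is used.

\begin{theorem}\label{th:main}
Consider system \eqref{eq:plant}, a causal operator $\Mb$ and its IMC policy $\Kb$.
\begin{enumerate}
\item For every $(\wb,\rb)$, the closed loop under $\Kb$ satisfies
\begin{equation}\label{eq:open}
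\ub=\Mb\big(\etab-\Fb(\etab,\ub,\rb),\rb\big)=\Mb(\wb,\rb).
\end{equation}
Suppose that Assumption~\ref{ass:base} holds. If $\wb\in\Wb$, $\rb\in\Xref$ and the signal \eqref{eq:open} is in $\ell_p$, then both $\ub$ and $\eb$ are in $\ell_p$. In particular, $\Kb$ achieves reference tracking if $\Mb$ is admissible.
\item For every policy $\Cb$, the choice $\Mb=\Phiu{\Cb}$ yields $\Kb=\Cb$ on all of $\ell^q\times\ell^n$. If $\Cb$ achieves reference tracking, this $\Mb$ is admissible.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Under Assumption~\ref{ass:base}, the theorem makes $\Mb\mapsto\Kb$ a bijection from the admissible operators to the policies that achieve reference tracking. Indeed, the map takes values in that set by 1), is onto by 2), and is one-to-one because \eqref{eq:open} says that $\Mb=\Phiu{\Kb}$.

\begin{remark}
To see what the proof saves, fix $\rb$ and omit it from the notation. Written in full, the earlier argument for 2) has four steps.
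\begin{enumerate}
\item[(a)] Use \eqref{eq:open} to obtain $\Phiu{\Kb}=\Phiu{\Cb}$.
\item[(b)] Show that the two loops have a common state map $\bm{\Psi}$, so that $\Kb\circ\bm{\Psi}=\Cb\circ\bm{\Psi}$.
\item[(c)] Check that $\bm{\Psi}-\mathbf{I}$ is strictly causal.
\item[(d)] Invert $\bm{\Psi}$ by a time recursion, and cancel it.
\end{enumerate}
Steps (a) and (b) are carried out in \cite{furieri,kirsch}, while (c) and (d) are supplied by \cite{ho}. The induction used for (b) could be replaced by the uniqueness of the response of \eqref{eq:time}, but the other steps would remain. Appendix~\ref{app:main} replaces all four by one substitution. The only recursions left are those that define $\Phiu{\Cb}$ and $\Kb$, and these are needed to state the theorem.
\end{remark}

\subsection{Restricted disturbances}

The substitution evaluates $\Phiu{\Cb}$ at a sequence $\wb$ that need not belong to $\Wb$. This is legitimate, since $\Mb=\Phiu{\Cb}$ is an identity of operators on $\ell^q\times\ell^n$. One may, however, prefer to prescribe $\Mb$ only for the disturbances and references that can occur. The same computation shows exactly what is then recovered.

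\begin{proposition}\label{prop:local}
Let $\Cb$ be a policy and let $\Kb$ be the IMC policy of a causal operator $\Mb$. Fix $(\wb,\rb)\in\ell^q\times\ell^n$ and let $\etab=\Phis{\Cb}(\wb,\rb)$. Then $\Kb(\etab,\rb)=\Cb(\etab,\rb)$ if and only if $\Mb(\wb,\rb)=\Phiu{\Cb}(\wb,\rb)$. In that case, $\Kb$ and $\Cb$ produce the same closed-loop trajectory for $(\wb,\rb)$.
\end{proposition}

The proof is in Appendix~\ref{app:local}. Theorem~\ref{th:main} does not depend on this result.

\section{Example}

We show that matching $\Mb$ with $\Phiu{\Cb}$ only for disturbances with $\wb_v=\mathbf{0}$ does not force $\Kb=\Cb$ as operators. Any proof of statement 2) must therefore use disturbances outside this class. Consider a scalar plant with integral action,
\begin{align*}
x_t&=v_{t-1}-x_{t-1}+u_{t-1}+w_{x,t},\\
v_t&=v_{t-1}+r_{t-1}-x_{t-1}+w_{v,t},
\end{align*}
for $t\geq1$, and let $\Xref$ be the set of constant references. If $r_t=\rho$ for all $t$, the deviation $z_t=(x_t-\rho,\,v_t-2\rho)$ satisfies
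\[
z_t=Az_{t-1}+\begin{pmatrix}1\\0\end{pmatrix}u_{t-1}+w_t,
\qquad A=\begin{pmatrix}-1&1\\-1&1\end{pmatrix}.
\]
Since $A^2=0$, for $t\geq2$ the vector $z_t$ is a fixed linear function of $u_{t-1},u_{t-2},w_t,w_{t-1}$. Hence Assumption~\ref{ass:base} holds.

Take $\Cb=\mathbf{0}$ and $\Mb(\wb,\rb)=\wb_v$. Whenever $\wb_v=\mathbf{0}$, the operators $\Mb$ and $\Phiu{\Cb}$ agree, and by Proposition~\ref{prop:local} so do the two closed loops. Yet the IMC policy returns $u_0=v_0$ and
\[
u_t=v_t-v_{t-1}-r_{t-1}+x_{t-1},\qquad t\geq1,
\]
so $\Kb\neq\Cb$. The two policies differ on state sequences that violate the noise-free integrator equation.

\section{Conclusions}

With an exact model, state feedback and additive disturbances, the IMC parametrization of \cite{kirsch} is complete because each policy solves the IMC equation of its own disturbance-to-input map. Causality serves only to make the closed loop and the IMC equation well posed. The tracking property of the base system is used once, to pass from an $\ell_p$ input to an $\ell_p$ error.

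\appendix
\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

\emph{Statement 1).} In closed loop, both \eqref{eq:plant} and \eqref{eq:imc} hold. The first gives $\etab-\Fb(\etab,\ub,\rb)=\wb$, which turns the second into \eqref{eq:open}. If this input is in $\ell_p$, with $\wb\in\Wb$ and $\rb\in\Xref$, then $\eb\in\ell_p$ by Assumption~\ref{ass:base}. For an admissible $\Mb$, this applies to all such $\wb$ and $\rb$.

\emph{Statement 2).} Take any $(\etab,\rb)\in\ell^q\times\ell^n$ and define
\[
\ub:=\Cb(\etab,\rb),\qquad \wb:=\etab-\Fb(\etab,\ub,\rb).
\]
These are the closed-loop equations \eqref{eq:plant}--\eqref{eq:policy} for $\Cb$, so
\[
\ub=\Phiu{\Cb}(\wb,\rb)=\Mb\big(\etab-\Fb(\etab,\ub,\rb),\,\rb\big).
\]
Thus $\ub$ solves \eqref{eq:imc}, whose only solution is $\Kb(\etab,\rb)$. Hence $\Kb(\etab,\rb)=\Cb(\etab,\rb)$. If $\Cb$ achieves reference tracking, the admissibility of $\Phiu{\Cb}$ is part of Definition~\ref{def:track}. \hfill$\square$

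\subsection{Proof of Proposition~\ref{prop:local}}\label{app:local}

Let $\ub=\Cb(\etab,\rb)=\Phiu{\Cb}(\wb,\rb)$. We have $\ub=\Kb(\etab,\rb)$ exactly when $\ub$ solves \eqref{eq:imc}, and by \eqref{eq:plant} that equation reads $\ub=\Mb(\wb,\rb)$. When it holds, $(\etab,\ub)$ also solves the closed-loop equations for $\Kb$, whose solution is unique. \hfill$\square$

\end{document}
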